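# Asymptotic Optimality of Full Cross-validation without Small Leverages

Claude

*Autonomous unpublished manuscript*

**Summary.** Droge (1999) proved that full cross-validation (FCV) selects an asymptotically optimal linear model if Li's moment and risk conditions hold and all leverages of all candidates tend to zero. We keep Li's conditions and replace the leverage requirement by conditions on sums of leverages. These admit leverages equal to one, dimensions proportional to the sample size $n$, and unequal error variances. For constant variance and leverages at most $c<(\sqrt5-1)/2$, the sharp bound on the limiting loss ratio is $(1+c)^2/(1-c-c^2)$. We also treat polynomial regression on equidistant points, with constant variance, eight error moments, and a bounded regression function whose minimal risk tends to zero more slowly than $1/n$. There FCV is optimal with maximal degree $\tau n$ for every positive $\tau$ below a sharp threshold $\tau_*\approx0.48$, whereas the earlier theorem stops at degree $o(\sqrt n)$. For a fixed continuous function in this setting, ordinary cross-validation loses a power of $n$.

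*AMS subject classifications:* Primary 62J05; secondary 62G08, 42C05.

*Key words:* Full cross-validation, model selection, leverage, polynomial regression, asymptotic optimality.

## 1 Introduction

The cross-validation (CV) criterion of Stone (1974) judges a regression model by how well it predicts each observation from the others. Full cross-validation (FCV), due to Bunke, Droge and Polzehl (1995), retains the design point in question and puts the fitted value in place of the response. It therefore remains defined when deleting an observation would destroy identifiability.

Li (1987) showed that CV is asymptotically optimal, in the sense of Shibata (1981), for linear models with sufficiently balanced designs. Droge (1999) obtained the same property for FCV, provided that the largest leverage among all candidates tends to zero. This assumption excludes the designs in which deletion causes trouble, although these are the designs that motivate FCV. It also forces the largest dimension to be $o(n)$, a requirement that Droge noted is difficult to put into practice. For polynomials on equidistant points it allows only degrees $o(\sqrt n)$.

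This paper studies FCV without that assumption, under the same moment and risk conditions. Theorem 1 gives sufficient conditions for optimality which contain Droge's theorem, involve only sums of leverages, and allow unequal variances. For constant variance we obtain a necessary and sufficient design condition for balanced nested models (Theorem 2), and the exact worst-case price of leverages below $(\sqrt5-1)/2$ (Theorem 3).

Most of the work concerns polynomial regression on quasi-uniform designs, where the leverages at the boundary may tend to one. For bounded regression functions, and under growth conditions on the minimal risk, we verify the conditions of Theorem 1 up to degrees proportional to $n$. For equidistant points and constant variance we find the critical proportion (Theorem 4). An example shows that FCV can be optimal while CV misses even the optimal rate (Theorem 5).

Section 2 fixes the notation and computes the penalty implicit in FCV. The results are stated in Section 3 and compared with the literature in Section 4. All proofs are in the Appendix.

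## 2 Cross-validation, Full Cross-validation and Leverages

Consider observations
$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
at nonrandom design points. The errors are independent and centred, and their variances $\sigma_i^2$ lie in a fixed interval $[\underline\sigma^2,\bar\sigma^2]\subset(0,\infty)$. By *constant variance* we mean $\sigma_i^2=\sigma^2$ for all $i$ and $n$. The design, the function $f$ and the error distributions may depend on $n$. Put $\mu=(f(x_1),\dots,f(x_n))^T$.

Let $M_n$ be a finite family of linear models. A model $m$ is identified with its space of mean vectors, of dimension $|m|\ge1$. Let $P(m)$ be the orthogonal projection onto this space. Its diagonal entries $h_i(m)\in[0,1]$ are the leverages, and they sum to $|m|$. We write
$$b(m)=\mu-P(m)\mu,\qquad c_n=\max_{m\in M_n}\max_i h_i(m),$$
and omit the argument $m$ when it is clear. The loss, the total risk and the minimal total risk are
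$$L_n(m)=\frac1n\|\mu-Py\|^2,\qquad r(m)=nEL_n(m)=\|b\|^2+\sum_i\sigma_i^2h_i,\qquad r_n=\min_{m\in M_n}r(m).$$

Let $\hat y=Py$. Deleting $y_i$ divides the $i$-th residual by $1-h_i$. Replacing $y_i$ by $\hat y_i$ changes the $i$-th fitted value by $-h_i(y_i-\hat y_i)$. The two criteria are therefore
$$CV(m)=\frac1n\sum_i\frac{(y_i-\hat y_i)^2}{(1-h_i)^2},\qquad FCV(m)=\frac1n\sum_i(1+h_i)^2(y_i-\hat y_i)^2 .$$
Let $\hat m$ and $\tilde m$ be minimizers of $CV$ and $FCV$, respectively. A selected model $\bar m$ is *asymptotically optimal* if
$$\Lambda_n(\bar m):=\frac{L_n(\bar m)}{\min_{m\in M_n}L_n(m)}\longrightarrow1\quad\text{in probability.}$$

The $i$-th residual has mean $b_i$ and variance $(1-h_i)^2\sigma_i^2+\sum_{j\ne i}P_{ij}^2\sigma_j^2$. Hence
$$T(m):=nE\,FCV(m)-\sum_i\sigma_i^2=\sum_i(1+h_i)^2b_i^2+\operatorname{pen}(m),\tag{1}$$
where
$$\operatorname{pen}(m)=\sum_i\sigma_i^2h_i(1-3h_i+h_i^3)+\sum_i(2h_i+h_i^2)\sum_{j\ne i}P_{ij}^2\sigma_j^2.\tag{2}$$
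Since $\sum_{j\ne i}P_{ij}^2=h_i(1-h_i)$, we obtain
$$-3\bar\sigma^2\sum_ih_i^2\ \le\ T(m)-r(m)\ \le\ 3\sum_ih_ib_i^2+3\bar\sigma^2\sum_ih_i^2.\tag{3}$$
For constant variance, (2) becomes
$$\operatorname{pen}(m)=\sigma^2\Psi(m),\qquad\Psi(m)=\sum_i\psi(h_i),\qquad\psi(h)=h-h^2-h^3.\tag{4}$$
The function $\psi$ changes sign at $\varphi=(\sqrt5-1)/2$. Thus leverages above $\varphi$ contribute negatively to the penalty. We shall use the number
$$\kappa_n=\min_{m\in M_n}\frac{\Psi(m)}{|m|}\ \ge\ 1-c_n-c_n^2,$$
which can be computed from the design alone.

## 3 Asymptotic Optimality

The basic conditions are those of Li (1987), with $q$ a positive integer:

(C1) $\sup_{n,i}E\varepsilon_i^{4q}<\infty$.

(C2) $\sum_{m\in M_n}r(m)^{-q}\to0$.

Droge's theorem states that (C1), (C2), constant variance and $c_n\to0$ imply the asymptotic optimality of $\tilde m$. We replace the last two assumptions by the following.

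(L1) For every $K\ge1$, $\ \max\{\sum_ih_i(m)^2:\ r(m)\le Kr_n\}=o(r_n)$.

(L2) There are $m_n^\circ\in M_n$ with $r(m_n^\circ)/r_n\to1$ and $\sum_ih_i(m_n^\circ)b_i(m_n^\circ)^2=o(r_n)$.

(L3) There are $\kappa>0$ and $K_0\ge0$ such that $\operatorname{pen}(m)\ge\kappa|m|-K_0r_n$ for all $m\in M_n$ and all large $n$.

**Theorem 1.** *Under (C1), (C2) and (L1)–(L3), $\tilde m$ is asymptotically optimal.*

The next result uses Li's consistency and balance conditions:

(C3) $r_n=o(n)$.

(B) There is $K_1$ such that $h_i(m)\le K_1|m|/n$ for all $n$, $i$ and $m\in M_n$.

Let $M_n^*$ denote a family of nested models of dimensions $1,\dots,p_n$, where $p_n\to\infty$. Its members are labelled by their dimensions $d$. Since $r(d)\ge\max(r_n,\underline\sigma^2d)$, condition (C2) with $q=2$ is then equivalent to $r_n\to\infty$. We call a sequence of regression functions *regular* if $r_n\to\infty$ and $r_n=o(n)$.

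**Theorem 2.** *Assume constant variance and (B).*

*(a) Under (C1)–(C3), $\tilde m$ is asymptotically optimal if $\liminf\kappa_n>0$, and in particular if $\limsup c_n<\varphi$.*

*(b) Let $M_n=M_n^*$ and let (C1) hold with $q=2$. Then $\tilde m$ is asymptotically optimal for every regular sequence if and only if $\liminf\kappa_n>0$. Otherwise there is a regular sequence for which $\Lambda_n(\tilde m)\to\infty$ in probability along a subsequence.*

Without balance, a bound on the leverages still limits the loss of efficiency.

**Theorem 3.** *Assume constant variance, (C1), (C2) and $\limsup c_n\le c<\varphi$. Then*
$$\Lambda_n(\tilde m)\le\rho(c)+o_P(1),\qquad\rho(c)=\frac{(1+c)^2}{1-c-c^2}.$$
*The constant is best possible. Every $\rho\in(1,\rho(c))$ is the limit in probability of $\Lambda_n(\tilde m)$ in an example with two nested models and normal errors that satisfies these assumptions and (C3).*

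We now turn to *polynomial regression*. Here $M_n=M_n^*$, $p_n\le n$, and model $d$ consists of the polynomials of degree less than $d$. The design is quasi-uniform in the following sense, with a fixed $A\ge1$.

(D) The points $x_1<\dots<x_n$ lie in $[-1,1]$, are at least $1/(An)$ apart, and cut $[-1,1]$ into intervals of length at most $A/n$.

The *equidistant design* is $x_i=-1+2(i-1)/(n-1)$. For $0\le t\le1$ define
$$H_t(x)=\frac2\pi\arcsin\min\Big\{1,\frac t{\sqrt{1-x^2}}\Big\},\qquad G(t)=\int_0^1\psi(H_t(x))\,dx .$$
We prove below that $G$ has exactly one zero $\tau_*$ in $(0,1)$. Numerical integration gives $\tau_*\approx0.48$; this value is not used in the proofs.

**Theorem 4.** *Consider polynomial regression under (D) and (C1) with $q=2$. Let the regression functions be bounded uniformly in $n$.*

*(a) There is $\tau_0>0$, depending only on $A$ and $\bar\sigma/\underline\sigma$, such that $\tilde m$ is asymptotically optimal whenever $p_n\le\tau_0n$, $r_n\to\infty$ and $r_n=o(p_n)$.*

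*(b) Assume constant variance and $\liminf p_n/n>0$. Then $\tilde m$ is asymptotically optimal for every uniformly bounded regular sequence if and only if $\liminf\kappa_n>0$.*

*(c) In the situation of (b), let the design be equidistant. Then $\liminf\kappa_n>0$ if and only if $\limsup p_n/n<\tau_*$. If $p_n/n\to\tau>\tau_*$, then $L_n(\tilde m)\to\sigma^2\tau$ in probability for every uniformly bounded regular sequence.*

In this range of degrees the two criteria can behave very differently. Write $\chi_k(x)=\cos(k\arccos x)$ for the Chebyshev polynomials.

**Theorem 5.** *Consider polynomial regression on the equidistant design, with $N(0,\sigma^2)$ errors and $p_n=\lfloor\tau n\rfloor$, where $0<\tau<\tau_*$. Let $f$ be the continuous function $\sum_{j\ge1}5^{-j}\chi_{625^j}$. Then $\Lambda_n(\tilde m)\to1$ in probability, whereas for some $\gamma>0$*
$$\Pr\{\Lambda_n(\hat m)\ge\gamma\,n^{1/12}(\log n)^{-1/4}\}\to1 .$$

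**Remarks on the assumptions.** If $c_n\to0$, then (L1) and (L2) follow from $\sum h_i^2\le c_n|m|$ and $\sum h_ib_i^2\le c_nr(m)$. By (2), condition (L3) holds as soon as $\limsup c_n\le1/3$. Theorem 1 therefore contains Droge's theorem. Observe that (L1) concerns only models whose risk is of the optimal order, and (L2) only one model for each $n$. None of (L1)–(L3) can be omitted; see the end of the proof of Theorem 3.

The constant $\varphi$ in Theorem 2 is sharp. Take trigonometric regression on $n$ equidistant points of the circle, with $p_n/n\to\tau\in(0,1)$. Then $|h_i(d)-d/n|\le1/n$, so (B) holds, $c_n\to\tau$ and $\kappa_n\to1-\tau-\tau^2$. By part (b), optimality for all regular sequences holds exactly when $\tau<\varphi$.

Under (D), every fixed Riemann integrable $f$ that is not almost everywhere equal to a polynomial is regular. Indeed, for fixed $d$, Riemann sums show that $\|b(d)\|^2/n$ eventually lies between two positive multiples, depending only on $A$, of the squared $L^2$ distance from $f$ to the polynomials of degree less than $d$. This distance is positive and tends to zero as $d\to\infty$.

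The condition $r_n=o(p_n)$ in Theorem 4(a) ensures that the search extends well beyond the best degree. For constant variance the choice of $p_n$ can be left to the design: take the largest $p\le n$ such that $\Psi(d)\ge d/2$ for all $d\le p$. Then $\kappa_n\ge1/2$, and Lemma 3 below gives $\liminf p_n/n>0$. By Theorem 4(b), the resulting rule is optimal for all uniformly bounded regular sequences, and it requires no knowledge of $A$, $\sigma^2$ or $f$.

Finally, formula (A7) shows that on the equidistant design (B) fails, and that $c_n\to0$ forces $p_n=o(\sqrt n)$. For the function in Theorem 5, every rule confined to such degrees loses at least the factor stated there for CV.

## 4 Some Related Work

The closest result is the theorem of Droge (1999), and we know of no later weakening of its leverage assumption. Our Lemma 1 uses his method and that of Li (1987), namely Whittle's inequalities and a union bound. We centre the criterion at its exact mean, which removes the leverages from that step.

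For CV, Li (1987) assumed (B) and leverages bounded away from one. Andrews (1991) extended the theory to unequal variances. Hansen and Racine (2012) treated model averaging, under a vanishing maximal leverage. Theorem 5 shows that some such restriction is needed for CV even in ordinary polynomial regression. The criteria $C_p$ and generalized CV do not depend on individual leverages, but Andrews showed that they are in general not optimal when the variances differ. Theorem 4(a) covers unequal variances and leverages tending to one at the same time.

When all leverages of a model are equal, FCV multiplies the residual sum of squares by a function of $|m|/n$. It is known that criteria of this form need care with the largest models; see Section 6.3 of Arlot (2019). Leeb (2008) compared several of them for dimensions proportional to $n$, with random design and out-of-sample loss. For least squares, FCV also coincides with the infinitesimal jackknife approximation to CV. Wilson, Kasy and Mackey (2020) derive selection guarantees for such approximations from their closeness to CV, and Stephenson and Broderick (2020) document their inaccuracy in high dimensions. In Theorem 5 the approximation is optimal although the exact criterion is not.

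The order $\sqrt n$ is a familiar limit for the stability of polynomial least squares with uniformly spread points; see Cohen, Davenport and Leviatan (2013). For equidistant points, Sharapudinov (1996) proved uniform boundedness of de la Vallée Poussin means up to degree $O(\sqrt n)$. Rakhmanov (2007) bounded polynomials of higher degree, away from the endpoints, by their values on the grid.

Our proofs borrow three ideas from approximation theory. Lemma 3 keeps an extremum away from the endpoints by inserting zeros of high order, as in the theory of incomplete polynomials (Lorentz, 1977). Lemma 4 is a commutator version of the classical Christoffel–Darboux argument for summability (Freud, 1971). The limit $H_t$ is, up to normalization, the zero density found by Rakhmanov (1996). We rederive it by the spectral method of Borodin and Olshanski (2007), and claim no novelty for the limit itself.

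## Appendix: Proofs of the Theorems

The letters $C$ and $\gamma$ denote positive constants that do not depend on $n$ or on the model and may change from line to line.

### A.1 General families of models

Put $U(m)=nFCV(m)-\|\varepsilon\|^2$, so that $\tilde m$ minimizes $U$ and $EU(m)=T(m)$.

**Lemma 1.** *Under (C1),*
$$E|U(m)-T(m)|^{2q}+E|nL_n(m)-r(m)|^{2q}\le Cr(m)^q.\tag{A1}$$
*If (C2) also holds, then*
$$\xi_n:=\max_{m\in M_n}\frac{|U(m)-T(m)|+|nL_n(m)-r(m)|}{r(m)}\to0\quad\text{in probability.}$$

*Proof.* Under (C1), Theorem 2 of Whittle (1960) gives, for vectors $a$ and symmetric matrices $\Gamma$,
$$E|a^T\varepsilon|^{2q}\le C\|a\|^{2q},\qquad E|\varepsilon^T\Gamma\varepsilon-E\varepsilon^T\Gamma\varepsilon|^{2q}\le C(\operatorname{tr}\Gamma^2)^q .$$
With $Q=I-P$ and $\Delta=\operatorname{diag}(2h_i+h_i^2)$ we have
$$U=b^T(I+\Delta)b+2b^T(I+\Delta)Q\varepsilon+\varepsilon^T(Q\Delta Q-P)\varepsilon,\qquad nL_n=\|b\|^2+\varepsilon^TP\varepsilon .$$
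Here $\|Q(I+\Delta)b\|\le4\|b\|$, $\operatorname{tr}P^2=|m|$, and
$$\operatorname{tr}(Q\Delta Q-P)^2\le\operatorname{tr}\Delta^2+|m|\le10|m|.$$
Since $r(m)\ge\|b\|^2+\underline\sigma^2|m|$, (A1) follows. Markov's inequality then gives $\Pr\{\xi_n>\eta\}\le C\eta^{-2q}\sum_mr(m)^{-q}\to0$ for every $\eta>0$. ∎

Consequently, under (C1) and (C2),
$$\Lambda_n(\tilde m)=(1+o_P(1))\frac{r(\tilde m)}{r_n},\qquad T(\tilde m)-\xi_nr(\tilde m)\le T(m)+\xi_nr(m)\quad(m\in M_n).\tag{A2}$$

**Proof of Theorem 1.** By (3), (L1) and (L2), $T(m_n^\circ)\le(1+o(1))r_n$. Thus (A2) gives
$$T(\tilde m)-\xi_nr(\tilde m)\le(1+o_P(1))r_n.\tag{A3}$$
By (1) and (L3), $T(m)\ge\kappa'r(m)-K_0r_n$ for all $m$, where $\kappa'=\min(1,\kappa/\bar\sigma^2)$. Inserting this into (A3) shows that $r(\tilde m)\le Kr_n$ with probability tending to one, where $K=(2+K_0)/\kappa'$.

On this event, (3) and (L1) give $T(\tilde m)\ge r(\tilde m)-o(r_n)$. A second use of (A3) yields $r(\tilde m)\le(1+o_P(1))r_n$, and (A2) completes the proof. ∎

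The necessity statements rest on the following lemma.

**Lemma 2.** *Let $M_n=M_n^*$, and assume constant variance and (C1) with $q=2$. Suppose that $\sum_ih_i(d)^2\le d\,\omega(d/n)$ for a nondecreasing function $\omega$ with $\omega(0+)=0$, and that $\liminf\kappa_n\le0$. Then there are integers $k_n\le p_n$, with $k_n\to\infty$ and $k_n=o(n)$, that have the following property. Every sequence of regression functions with $b(k_n)=0$ and $\liminf r_n/k_n>0$ is regular, and for it $\Lambda_n(\tilde m)\to\infty$ in probability along a subsequence.*

*Proof.* Along a subsequence there are $d_n\le p_n$ with $\max(\Psi(d_n),0)=o(d_n)$. Since
$$\Psi(d)\ge d\,(1-2\omega(d/n)),\tag{A4}$$
the ratios $d_n/n$ stay away from zero. Put
$$a_n=\max(\Psi(d_n),0)+\sqrt n,\qquad k_n=\lceil\sqrt{na_n}\,\rceil .$$
Then $a_n=o(k_n)$ and $k_n=o(n)$. After discarding finitely many terms we have $k_n\le d_n$. For all other $n$ take $k_n=\min(p_n,\lceil\sqrt n\,\rceil)$.

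For regression functions as in the statement, $r_n\le\sigma^2k_n$, so they are regular. Along the subsequence $b(d_n)=0$, and (A1) gives
$$U(\tilde m)\le U(d_n)=\sigma^2\Psi(d_n)+O_P(\sqrt n)\le o_P(r_n).$$
Fix $K$. All models with $r(d)\le Kr_n$ have $d\le Kr_n/\sigma^2=o(n)$. By (3) and Lemma 1, they satisfy $U(d)\ge(1-o_P(1))r_n$ uniformly. Hence $\Pr\{r(\tilde m)\le Kr_n\}\to0$ along the subsequence, and (A2) applies. ∎

**Proof of Theorem 2.** (a) By (B) and (C3), the leverages tend to zero uniformly over the models with $r(m)\le Kr_n$. This gives (L1), and also (L2) with $m_n^\circ$ a minimizer of $r$. Condition (L3) follows from (4) and $\liminf\kappa_n>0$. Now apply Theorem 1.

(b) Sufficiency follows from (a). For necessity use Lemma 2 with $\omega(t)=K_1t$. Choose $\mu$ in model $k_n$, orthogonal to model $k_n-1$, with $\|\mu\|^2=\sigma^2k_n$. Then $b(k_n)=0$ and $r_n=\sigma^2k_n$. ∎

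**Proof of Theorem 3.** By (1) and (4),
$$(1-c_n-c_n^2)\,r(m)\le T(m)\le(1+c_n)^2r(m),$$
so the upper bound follows from (A2).

For the example, fix $\alpha_1,\alpha_2\in[0,c]$ and $1<\rho<(1+\alpha_1)^2/(1-\alpha_2-\alpha_2^2)$. Take two disjoint blocks of observations, of sizes $n_1$ and $n_2$, and integers $k_1,k_2\to\infty$, such that
$$2k_j/n_j\to\alpha_j,\qquad n_1=o(k_2),\qquad n_2=o(n).$$
Let $F_j(k)$ be the space of vectors supported on block $j$ that is spanned by the discrete sines and cosines of frequencies $0,\dots,k$. For $2k<n_j$, all its leverages on that block equal $(2k+1)/n_j$. The two models are
$$m_1=F_1(k_1),\qquad m_2=F_1(k_1+1)\oplus F_2(k_2).$$
Choose $\mu\in F_1(k_1+1)$ orthogonal to $m_1$, with $\|\mu\|^2=2k_2\sigma^2/\rho$. Then $c_n\to\max(\alpha_1,\alpha_2)$ and
$$r(m_2)\sim2k_2\sigma^2\sim\rho\,r(m_1),$$
$$T(m_1)\sim(1+\alpha_1)^2r(m_1),\qquad T(m_2)\sim(1-\alpha_2-\alpha_2^2)\,r(m_2).$$
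With normal errors, (C1)–(C3) hold. Since $\lim T(m_1)/T(m_2)>1$, Lemma 1 gives $\Pr\{\tilde m=m_2\}\to1$ and $\Lambda_n(\tilde m)\to\rho$. The choice $\alpha_1=\alpha_2=c$ proves the theorem. ∎

If $\alpha_1=0<\alpha_2$, this example satisfies (L2) and (L3). If $\alpha_2=0<\alpha_1$, it satisfies (L1) and (L3). The counterexample in Theorem 2(b) satisfies (L1) and (L2). Thus no two of the three conditions suffice.

### A.2 Polynomial regression

In Lemmas 3 and 4 the design points are arbitrary distinct points of $[-1,1]$. Let $\ell$ be an upper bound for the lengths of the intervals into which they cut $[-1,1]$; under (D) we take $\ell=A/n$. A closed subinterval $I$ of length $|I|\ge2\ell$ contains at least $|I|/\ell-1\ge|I|/(2\ell)$ design points. Put
$$s_i=\sqrt{1-x_i^2},\qquad\lambda_d=\max(\ell d,1/d),\qquad w_i(d)=\frac{\ell^2d^2}{\lambda_d^2+s_i^2}.$$

**Lemma 3.** *For $1\le d\le n$ we have $h_i(d)^2\le Cw_i(d)$, with an absolute constant $C$. Under (D),*
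$$\sum_ih_i(d)^2+\sum_iw_i(d)\le d\,\omega(d/n),\qquad\omega(t)=C_A\,t\log(e/t),\tag{A5}$$
*where $C_A$ depends only on $A$.*

*Proof.* (i) Let $p$ be a polynomial of degree less than $d$, let $x_0\in[-1,1]$, and put $s_0=\sqrt{1-x_0^2}$. We claim that $|p|\ge|p(x_0)|/2$ on some subinterval of $[-1,1]$ of length at least $\gamma(s_0+1/d)/d$. We may assume $p(x_0)\ne0$.

If $s_0<1/d$, use Markov's inequality $\|p'\|_\infty\le d^2\|p\|_\infty$. It provides a suitable interval of length $1/(2d^2)$ next to a maximum point of $|p|$.

Now let $s_0\ge1/d$ and, by symmetry, $x_0=\cos\theta_0$ with $0<\theta_0\le\pi/2$. Put $k=\lfloor\pi/(2\theta_0)\rfloor$. Then $\theta_0\le\pi/(2k)\le2\theta_0$ and $k\le\pi/(2s_0)\le2d$. Define
$$a=\frac{\sin^2(\theta_0/2)}{\sin^2(\pi/(4k))}\in[\tfrac14,1],\qquad x(\theta)=1-a(1-\cos\theta)\in[-1,1],$$
so that $x(\pi/(2k))=x_0$. With $u=\lceil d/k\rceil$, consider
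$$g(\theta)=p(x(\theta))\sin^u(k\theta).$$
This is a trigonometric polynomial of degree at most $\nu=2ku\le6d$. The maximum $M$ of $|g|$ is at least $|p(x_0)|$ and is attained at some $\theta^*\in[0,\pi]$.

At $z\in\{0,\pi\}$ the function $g$ has a zero of order at least $u$. Bernstein's inequality $\|g^{(j)}\|_\infty\le\nu^jM$ and Taylor's formula give
$$|g(\theta)|\le M\frac{(\nu|\theta-z|)^u}{u!}\le M(2ek|\theta-z|)^u .$$
Hence $\theta^*$ is at distance at least $1/(6k)$ from $0$ and from $\pi$.

Take the interval of length $1/(2\nu)\le1/4$ that starts at $\theta^*$ and runs in the direction of $\pi/2$. On it $\sin\theta\ge1/(7k)$ and, again by Bernstein's inequality, $|p(x(\theta))|\ge|g(\theta)|\ge M/2$. Its image under $x(\cdot)$ has length at least $a/(14k\nu)\ge\gamma s_0/d$. This proves the claim.

(ii) We have $h_i(d)=\max_pp(x_i)^2/\sum_jp(x_j)^2$, the maximum being over nonzero polynomials of degree less than $d$. Apply (i) with $x_0=x_i$. If the resulting interval has length at least $2\ell$, count the design points in it; otherwise use $h_i\le1$. In both cases
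$$h_i(d)\le\frac{C\ell d}{s_i+1/d}.$$
Together with $h_i\le1$ this gives $h_i(d)(s_i+\lambda_d)\le(C+1)\ell d$, which proves the first assertion.

(iii) Under (D), use $s_i^2\ge1-|x_i|$ and the separation of the points:
$$\sum_i\frac1{\lambda_d^2+s_i^2}\le2\sum_{j=0}^n\frac1{\lambda_d^2+j/(An)}\le\frac2{\lambda_d^2}+2An\log(1+\lambda_d^{-2}).$$
Since $\lambda_d^2\ge\ell\ge1/n$ and $\lambda_d\ge d/n$, the right side is at most $Cn\log(en/d)$. Multiplication by $\ell^2d^2$ yields (A5). ∎

To verify (L2) we must show that the bias does not accumulate near the endpoints. For this we approximate a projection by an average of neighbouring projections.

**Lemma 4.** *Let $d,N\ge1$, $d+N\le n$, and $V=N^{-1}\sum_{k=d}^{d+N-1}P(k)$. For every $\lambda>0$ and $z\in\mathbb R^n$,*
$$\sum_i\frac{(Vz)_i^2}{\lambda^2+s_i^2}\le\Big(1+\frac2{\lambda N}\Big)^2\sum_i\frac{z_i^2}{\lambda^2+s_i^2}.$$

*Proof.* Let $\mathcal P_k\subset\mathbb C^n$ be the space of value vectors of polynomials of degree less than $k$, with $\mathcal P_k=\{0\}$ for $k\le0$. Let $S=\operatorname{diag}(s_i)$. On $\mathbb C^n\oplus\mathbb C^n$ define
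$$\mathcal T_k=\mathcal P_k\oplus S\mathcal P_{k-1},\qquad J(u,v)=(Sv,Su).$$
The operator $J$ is self-adjoint and $\|J\|\le1$. Since $S^2$ is multiplication by $1-x^2$, we have $J\mathcal T_k\subset\mathcal T_{k+1}$.

Let $\Pi_k$ be the orthogonal projection onto $\mathcal T_k$, and put $E_k=\Pi_{k+1}-\Pi_k$. The inclusion gives $(I-\Pi_k)J\Pi_k=E_kJE_{k-1}$, and therefore
$$J\Pi_k-\Pi_kJ=E_kJE_{k-1}-E_{k-1}JE_k .$$
The $E_k$ are mutually orthogonal projections. Hence a sum of operators $E_kJE_{k-1}$ over distinct $k$ has norm at most one, and so has its adjoint. It follows that $W=N^{-1}\sum_{k=d}^{d+N-1}\Pi_k$ satisfies $\|JW-WJ\|\le2/N$.

Let $Z=\lambda I+\sqrt{-1}\,J$. Then $ZZ^*=Z^*Z=\lambda^2I+J^2$ and $\|Z^{-1}\|\le1/\lambda$, so that
$$\|Z^{-1}WZ\|=\|W+Z^{-1}(WZ-ZW)\|\le1+\frac2{\lambda N}.$$
Apply this bound to the vector $Z^{-1}(z,0)$. The assertion follows because $W(z,0)=(Vz,0)$ and $\|Z^{-1}(z,0)\|^2=\sum_iz_i^2/(\lambda^2+s_i^2)$. ∎

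The counterexamples need a lower bound for the bias.

**Lemma 5.** *Under (D) there is $\gamma>0$ with the following property. If $16\le k\le\gamma n$ and $p$ is a polynomial of degree at most $k/8$, then $|\chi_k(x_i)-p(x_i)|\ge1/2$ for at least $\gamma n$ indices $i$.*

*Proof.* For integers $j\in[k/4,3k/4]$ put $I_j=\{\cos\theta:|\theta-j\pi/k|\le\pi/(3k)\}$. These intervals are disjoint, and $(-1)^j\chi_k\ge1/2$ on $I_j$. Each has length at least $1/k$, so it contains at least $n/(2Ak)$ design points if $k\le n/(2A)$.

Group consecutive intervals into at least $k/4-1$ disjoint pairs. A nonzero $p$ has a zero in the convex hull of at most $k/8$ pairs. In each of the remaining pairs, of which there are at least $k/16$, the signs of $p$ and $\chi_k$ are opposite on one of the two intervals. This gives at least $n/(32A)$ indices. For $p=0$ every $I_j$ qualifies. ∎

**Proof of Theorem 4.** Let $|f|\le F$. We first show that $r_n\to\infty$ and $r_n=o(p_n)$ imply (L1) and (L2). Models with $r(d)\le Kr_n$ have $d\le Kr_n/\underline\sigma^2=o(n)$, so (L1) follows from (A5).

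For (L2), let $d$ minimize $r$, and write $h_i=h_i(d)$, $w_i=w_i(d)$ and $b=b(d)$. Fix $\eta>0$ and put $N=\lceil\eta r_n\rceil$. For large $n$ we have $d+N\le p_n$. For $d\le k\le p_n$, nestedness and $r(d)\le r(k)$ give
$$\|P(k)\mu-P(d)\mu\|^2=\|b(d)\|^2-\|b(k)\|^2\le\bar\sigma^2(k-d).$$
With $V$ as in Lemma 4, it follows that $\|V\mu-P(d)\mu\|^2\le\bar\sigma^2\eta r_n$.

Now write $b=\mu-V\mu+(V\mu-P(d)\mu)$. Use Lemma 3, and Lemma 4 with $\lambda=\lambda_d\ge1/d$, to obtain
$$\sum_ih_i^2b_i^2\le C\sum_iw_i\{\mu_i^2+(V\mu)_i^2\}+3\bar\sigma^2\eta r_n\le CF^2\Big(1+\frac{2d}N\Big)^2\sum_iw_i+3\bar\sigma^2\eta r_n .$$
Here $d/N\le1/(\eta\underline\sigma^2)$, and $\sum_iw_i=o(r_n)$ by (A5). As $\eta$ is arbitrary, $\sum_ih_i^2b_i^2=o(r_n)$. The Cauchy–Schwarz inequality gives
$$\sum_ih_ib_i^2\le\|b\|\Big(\sum_ih_i^2b_i^2\Big)^{1/2}=o(r_n),$$
which is (L2).

(a) Choose $\tau_0\in(0,1]$ with $3\bar\sigma^2\omega(\tau_0)\le\underline\sigma^2/2$. By (2) and (A5), $\operatorname{pen}(d)\ge\underline\sigma^2d/2$ for $d\le\tau_0n$. Thus (L3) holds and Theorem 1 applies.

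(b) Regularity now implies $r_n=o(p_n)$, and $\liminf\kappa_n>0$ implies (L3). This proves sufficiency.

For necessity apply Lemma 2, with $\omega$ from (A5), to $f=\chi_{k_n-1}$. This function is bounded by one and has $b(k_n)=0$. For large $n$, Lemma 5 gives $r(d)\ge\gamma n/4$ when $d\le(k_n-1)/8$. For the other $d$ we have $r(d)\ge\sigma^2(k_n-1)/8$. Hence $\liminf r_n/k_n>0$, as required.

(c) The proof has three steps.

(i) *The limit of the leverages.* Put $a_i=i(n-i)$, so that $a_0=a_n=0$, and define the symmetric matrix $\mathcal D$ by
$$(\mathcal Dv)_i=a_i(v_i-v_{i+1})+a_{i-1}(v_i-v_{i-1}),\qquad i=1,\dots,n .$$
It maps $(i^k)_i$ to $k(k+1)(i^k)_i$ plus a polynomial of lower degree. By symmetry, the orthonormal polynomial vectors $\phi_0,\dots,\phi_{n-1}$ are therefore eigenvectors, with eigenvalues $k(k+1)$. Thus $h_i(d)=\sum_{k<d}\phi_k(i)^2$ is the mass given to $[0,d(d-1)/n^2]$ by the spectral measure of $\mathcal D/n^2$ at the $i$-th coordinate vector. This measure is supported on $[0,1]$.

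Fix $x\in(-1,1)$ and let $i=\lceil n(1+x)/2\rceil$. Then $a_{i+j}/n^2\to(1-x^2)/4$ for every fixed $j$. Each moment of the spectral measure is a fixed polynomial in finitely many of these numbers. It therefore converges to the corresponding moment for the constant-coefficient operator on $\ell^2(\mathbb Z)$. By Fourier transformation, the limiting measure is the law of $(1-x^2)\sin^2(\vartheta/2)$, with $\vartheta$ uniform on $[0,\pi]$. This law has no atoms, so $h_i(d_n)\to H_t(x)$ whenever $d_n/n\to t$.

Bounded convergence gives $\Psi(d_n)/n\to G(t)$ and, since the leverages sum to $d_n$, also $\int_0^1H_t(x)\,dx=t$. As $G$ is continuous, a subsequence argument yields
$$\max_{1\le d\le n}|\Psi(d)/n-G(d/n)|\to0.\tag{A6}$$

(ii) *The function $G$ is concave.* For $h\in[0,1]$ we have $h^2+h^3=\int_0^1(2+6a)(h-a)_+\,da$. Hence
$$G(t)=t-\int_0^1(2+6a)\Phi_a(t)\,da,\qquad\Phi_a(t)=\int_0^1(H_t(x)-a)_+\,dx .$$
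Let $0<a<1$ and $t_a=\sin(\pi a/2)$. For $t\le t_a$, integration over level sets gives
$$\Phi_a(t)=\int_a^1\Big(1-\sqrt{1-t^2/\sin^2(\pi u/2)}\Big)\,du,$$
which is convex in $t$. For $t\ge t_a$ we have $H_t\ge a$ everywhere, so $\Phi_a(t)=t-a$. Moreover $\Phi_a(t')-\Phi_a(t)\le t'-t$ for $t'>t$, because $H_t$ increases with $t$ and has integral $t$. The left derivative of $\Phi_a$ at $t_a$ is thus at most one. So $\Phi_a$ is convex on $[0,1]$, and $G$ is concave.

We have $G(0)=0$ and $G(1)=-1$. By (A4)–(A6), $G(t)>0$ for small $t>0$. Consequently $G$ has a unique zero $\tau_*$ in $(0,1)$, is positive on $(0,\tau_*)$, and decreases strictly on $[\tau_*,1]$.

(iii) *Conclusion.* Suppose $\limsup p_n/n<\tau_*$. Then $\liminf\kappa_n>0$, by (A4) for small $d/n$ and by (A6) for the other $d\le p_n$. In the opposite case there are $d_n\le p_n$ with $d_n/n\to\tau_*$ along a subsequence. Then $\Psi(d_n)/d_n\to0$, so $\liminf\kappa_n\le0$.

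Finally let $p_n/n\to\tau>\tau_*$. Since $f$ is bounded, $\max_dr(d)=O(n)$. Furthermore $T(d)\ge\sigma^2\Psi(d)$ for all $d$, and $T(p_n)\le4r_n+\sigma^2\Psi(p_n)$. By (A2) and (A6),
$$G(|\tilde m|/n)\le G(\tau)+o_P(1).$$
As $\tau$ is the unique minimizer of $G$ on $[0,\tau]$, we get $|\tilde m|/n\to\tau$ in probability. With probability tending to one, $\tilde m$ then contains a minimizer of $r$, so that $\|b(\tilde m)\|^2\le r_n=o(n)$. Lemma 1 now gives $L_n(\tilde m)\to\sigma^2\tau$. ∎

**Proof of Theorem 5.** Put $D_n=4\sqrt{n\log n}$.

(i) *Small degrees have a large loss.* Let $k=625^{j_0}$ be the smallest power of $625$ with $k\ge8D_n$. For a polynomial $p$ of degree less than $D_n$ we can write
$$f-p=5^{-j_0}(\chi_k-\bar p)+\sum_{j>j_0}5^{-j}\chi_{625^j},$$
where $\bar p$ has degree at most $k/8$. The last sum is bounded by $5^{-j_0}/4$. By Lemma 5, for large $n$ we have $|f(x_i)-p(x_i)|\ge5^{-j_0}/4=k^{-1/4}/4$ at $\gamma n$ or more design points. Therefore
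$$L_n(d)\ge\|b(d)\|^2/n\ge\gamma(n\log n)^{-1/4}\qquad\text{for all }d\le D_n .$$
Since $r(d)\ge\sigma^2D_n$ for the other $d$, this also shows $r_n\to\infty$.

Truncating the series for $f$ at a degree of order $n^{2/3}$ leaves a uniform error $O(n^{-1/6})$. Hence $r_n=O(n^{2/3})$, and $f$ is regular. Theorem 4 gives the optimality of $\tilde m$, and Lemma 1 gives $\min_dL_n(d)\le Cn^{-1/3}$ with probability tending to one. It remains to show that $\Pr\{|\hat m|>D_n\}\to0$.

(ii) *CV rejects large degrees.* The discrete Chebyshev polynomial of degree $k$ on $n$ equidistant points takes the value $\pm\prod_{j=1}^k(n-j)$ at the first point and has squared norm $n\prod_{j=1}^k(n^2-j^2)/(2k+1)$; see Szegő (1975), Section 2.8. Thus
$$\phi_k(1)^2=\frac{2k+1}n\prod_{j=1}^k\frac{n-j}{n+j}.$$
Induction on $d$ gives the equality in
$$1-h_1(d)=\prod_{j=1}^d\Big(1-\frac{2j-1}{n+j-1}\Big)\le\exp\Big(-\frac{d^2}{2n}\Big).\tag{A7}$$

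For $d<n$ all leverages are below one, because a nonzero polynomial of degree less than $n-1$ cannot vanish at $n-1$ points. So $CV(d)$ is defined. The first residual is normal with variance $\sigma^2(1-h_1(d))$. Bounding its density, we obtain for $D_n<d\le p_n$
$$\Pr\{CV(d)\le n\}\le\Pr\{|y_1-\hat y_1|\le n(1-h_1(d))\}\le\frac n\sigma\sqrt{1-h_1(d)}\le\frac1{\sigma n^3}.$$
By a union bound, with probability tending to one all these models have $CV(d)>n$. On the other hand $CV(1)=O_P(1)$. Hence $\Pr\{|\hat m|>D_n\}\to0$. ∎
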